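# MINIMUM-VARIANCE LOW-RANK ESTIMATION UNDER A WORST-CASE BIAS CONSTRAINT: THE SHARP PRICE OF RANK REDUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper extends the *minimum-variance pseudo-unbiased low-rank estimator* of Yamada and Elbadraoui from Frobenius bias (Type 1) to worst-case bias (Type 2). The target $K\beta$, the model matrix and the positive definite noise covariance are arbitrary. Let $\delta_r$ be the least worst-case bias attainable at rank $r$. For every $\rho\ge r$, the main theorem gives a linear estimator of rank at most $\rho$ and bias at most $(1+Ce^{-\pi\sqrt{2\rho/r}})\delta_r$. Its variance does not exceed that of any linear estimator, of any rank, with bias at most $\delta_r$. The constant $C$ is absolute, so neither dimensions nor condition numbers enter. For this variance guarantee, the excess bias is optimal in the worst case up to an absolute factor. We also show that solving the Type 2 problem exactly, at rank $r$ and for a general target, is NP-hard.

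## 1. INTRODUCTION

In an ill-conditioned linear model, the Gauss-Markov estimator has a large variance. Rank reduction [1] is a classical remedy. Yamada and Elbadraoui [2] characterized it by a double layered problem: first minimize the norm of the bias operator at a given rank, and then minimize the variance. Their main theorem solves this problem for the Frobenius norm (Type 1). They also formulated, but did not solve, the version with the spectral norm (Type 2), which measures the worst-case bias.

Piotrowski and Yamada [3] allowed linear restrictions and required minimal bias in all unitarily invariant norms at once. A stochastic version followed in [4]. Their requirement includes Frobenius optimality, so it does not exploit the freedom available in Type 2.

A second line of work bounds the bias and drops the rank constraint. Segert [5] treats Schatten norms when the target is $\beta$ itself. Eldar [6] treats a weighted spectral norm, with a closed form for commuting matrices and a semidefinite program otherwise. The latter problem is closely tied to linear minimax estimation over an ellipsoid [7, 8]. In the diagonal case its solution is Pinsker's filter [8], which has the least possible rank automatically. Without commutativity, the solution can have full rank.

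To our knowledge, three questions have remained unanswered for a general target or ellipsoid. (i) *Can a low-rank estimator attain the minimum variance with almost minimal worst-case bias, however ill-conditioned the model is?* (ii) *How large must its rank be?* (iii) *Is the exact Type 2 problem as tractable as Type 1?*

The 1st goal of this paper is to answer (i) and (ii). Take as benchmark the least variance among all linear estimators whose bias is at most the optimal rank-$r$ bias $\delta_r$. Theorem 1 shows that, to meet this benchmark with bias $(1+\eta)\delta_r$, the rank
$$r\Big(\frac{1}{2\pi^2}\log^2\frac1\eta+O\big(\log\tfrac1\eta\big)\Big)\qquad(\eta\to0)$$
is sufficient in every model and necessary in some. The 2nd goal is to answer (iii): Theorem 2 shows that the exact problem is NP-hard.

## 2. PRELIMINARIES

### A. Estimation of a linear target

We observe
$$y=L\beta+\epsilon,\qquad E(\epsilon)=0,\qquad E(\epsilon\epsilon^t)=Q\succ0,$$
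where $L\in\mathbb R^{m\times n}$ has any rank. We estimate $K\beta$, with $K\in\mathbb R^{p\times n}$, by $\Phi y$. The *variance* and the *worst-case bias* are
$$V(\Phi):=\operatorname{tr}(\Phi Q\Phi^t),\qquad b(\Phi):=\|\Phi L-K\|_2,$$
and they satisfy
$$\sup_{\|\beta\|\le1}E\|\Phi y-K\beta\|^2=V(\Phi)+b(\Phi)^2. \tag{1}$$
The setting of [2] is $K=I$. Estimating $\theta$ from $y=L_0\theta+\epsilon$, when $\theta$ lies in the ellipsoid $\{K\beta:\|\beta\|\le1\}$, is the case $L=L_0K$.

Here $\|\cdot\|_2$ is the spectral norm, and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values, extended by zeros. A *contraction* has spectral norm at most 1. All projectors are orthogonal. We write $A+\mu$ for $A+\mu I$.

### B. The estimator of Type 1

Put $F:=L^tQ^{-1}L$, $\Phi_{gm}:=F^\dagger L^tQ^{-1}$ and $K_0:=KL^\dagger L$. The main theorem of [2] is the case $K=I$ of the following routine extension, which we record for comparison.

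**Proposition 1** *Consider the projectors $P$ onto spans of $\min(r,\operatorname{rank}K_0)$ leading left singular vectors of $K_0$, and choose one minimizing $\operatorname{tr}(PKF^\dagger K^t)$. Then $PK\Phi_{gm}$ has the least variance among the minimizers of $\|\Phi L-K\|_F$ subject to $\operatorname{rank}\Phi\le r$. If $K=K_0$, the same holds for every Schatten norm of finite order.*

*Proof.* Let $X=\Phi L$. The matrix $X\Phi_{gm}Q^{1/2}$ is $\Phi Q^{1/2}$ times the projector $Q^{-1/2}LF^\dagger L^tQ^{-1/2}$. Hence replacing $\Phi$ by $X\Phi_{gm}$ preserves $X$ and increases neither the rank nor the variance. The new variance is $\operatorname{tr}(XF^\dagger X^t)$.

Since $\|X-K\|_F^2=\|X-K_0\|_F^2+\|K-K_0\|_F^2$, the Eckart-Young theorem shows that the optimal $X$ are the matrices $PK_0$. If $K=K_0$, optimality in any finite Schatten norm means equality in all the inequalities $\sigma_i(K-X)\ge\sigma_{r+i}(K)$. The optimal set is therefore the same. □

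The choice of $P$ is an eigenvalue problem within the singular subspace belonging to $\sigma_r(K_0)$.

### C. Minimum variance without a rank constraint

**Problem 1** (cf. [6]) *For a feasible $\delta\ge0$, minimize $V(\Phi)$ subject to $b(\Phi)\le\delta$.*

This is a semidefinite program. We denote its value by $v(\delta)$.

### D. A fact from rational approximation

Ganelius's inequality [9] (see [10, Theorem 4.2] for a proof) states the following. For $\alpha>0$ and every $d\ge1$, there are $a_1,\dots,a_d>0$ with
$$\max_{0\le x\le1}x^\alpha\prod_{j=1}^d\Big|\frac{x-a_j}{x+a_j}\Big|\le C_\alpha e^{-\pi\sqrt{\alpha d}}.$$
Take $\alpha=1/2$, square, and rescale. We obtain an absolute constant $C_0\ge1$ and numbers $\tau_1,\dots,\tau_d>0$ such that
$$\theta(\xi):=\prod_{j=1}^d\frac{\xi-\tau_j}{\xi+\tau_j}\quad\text{satisfies}\quad\mu\,\theta(\mu)^2\le C_0e^{-\pi\sqrt{2d}}\qquad(0\le\mu\le14). \tag{2}$$

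## 3. MINIMUM-VARIANCE PSEUDO-UNBIASED LOW-RANK ESTIMATION OF TYPE 2

**Problem 2** *(Type 2, general target) For $r\ge1$, let $\delta_r:=\min\{b(\Phi):\operatorname{rank}\Phi\le r\}$. The problem is:*
$$\text{minimize }V(\Phi)\quad\text{subject to}\quad\Phi\in\mathcal S_2:=\{\Phi:\operatorname{rank}\Phi\le r,\ b(\Phi)=\delta_r\}.$$

**Remark 1**

(a) For $K=I$ this is problem (14) of [2], and that case is degenerate. If $\min(r,\operatorname{rank}L)<n$, then $\Phi L$ is singular, so $b(\Phi)\ge1=b(0)$ and the solution is $\Phi=0$. This is why we allow a general $K$.

(b) Type 2 can have far smaller variance than Type 1. Take $L=Q=I_2$, $K=\operatorname{diag}(1+h,1)$ with $h>0$, and $r=1$. The Type 1 estimator has bias 1 and variance $(1+h)^2$. The estimator $\operatorname{diag}(h,0)$ has the same bias and variance $h^2$.

(c) With $K_1:=K-K_0$, we have $\delta_r=\max\{\sigma_{r+1}(K),\|K_1\|_2\}$, by the argument of Sou and Rantzer [11]. Both terms are lower bounds. For $\gamma$ above both, put $W=(\gamma^2I-K_1K_1^t)^{1/2}$. Since $K_0K_0^t-W^2=KK^t-\gamma^2I$, at most $r$ singular values of $W^{-1}K_0$ exceed 1. Multiplying its rank-$r$ truncation by $W$ gives a matrix $\Phi L$ with bias at most $\gamma$. □

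### A. Three lemmas

The first lemma turns a family of ridge regression bounds into a single contraction. Its core is a two-term form of Douglas's factorization lemma [12], of the kind familiar from the S-procedure. We include a direct proof.

**Lemma 1** *Let $K,Y\in\mathbb R^{p\times n}$ and $\gamma>0$. Suppose that for every $\mu>0$ and $u\in\mathbb R^p$ there is $z\in\mathbb R^p$ with*
$$\|K^tu-Y^tz\|^2+\mu\|z\|^2\le(\gamma^2+\mu)\|u\|^2. \tag{3}$$
*Then $\|K-TY\|_2\le\gamma$ for some contraction $T$.*

*Proof.* For a unit vector $u$, (3) and the Cauchy-Schwarz inequality give
$$u^tKx=(K^tu-Y^tz)^tx+z^tYx\le(\gamma^2+\mu)^{1/2}\big(\|x\|^2+\|Yx\|^2/\mu\big)^{1/2}.$$
Taking the infimum over $\mu$ yields $\|Kx\|\le\gamma\|x\|+\|Yx\|$ for all $x$.

The set $\{E+TY:\|E\|_2\le\gamma,\ \|T\|_2\le1\}$ is compact and convex. By separation, it contains $K$ provided that, for all $Z\in\mathbb R^{p\times n}$,
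$$\operatorname{tr}(KZ^t)\le\gamma\operatorname{tr}(ZZ^t)^{1/2}+\operatorname{tr}(ZY^tYZ^t)^{1/2}. \tag{4}$$
For $h>0$ put $A=\gamma(ZZ^t)^{1/2}+h$, $B=(ZY^tYZ^t)^{1/2}$ and $S=A+B$. Then $\|KZ^tw\|\le\|Aw\|+\|Bw\|$ for all $w$.

Let $(e_j)$ be an orthonormal eigenbasis of $S^{-1/2}AS^{-1/2}$, with eigenvalues $\alpha_j\in[0,1]$, and put $w_j=S^{-1/2}e_j$. Then $Aw_j=\alpha_jSw_j$ and $Bw_j=(1-\alpha_j)Sw_j$, so $\|KZ^tw_j\|\le\|Sw_j\|$. Since $\sum_jw_j(Sw_j)^t=I$,
$$\operatorname{tr}(KZ^t)=\sum_j(Sw_j)^tKZ^tw_j\le\sum_j\|Sw_j\|^2=\operatorname{tr}S.$$
Letting $h\to0$ proves (4). □

The second lemma finds one small subspace that approximately solves a whole family of shifted linear systems. Its first half adapts the skeleton approximation used in rational Krylov methods [13].

**Lemma 2** *There is an absolute constant $C>1$ with the following property. Let $A$ be a real square matrix with $A+A^t\succeq0$ and $\sigma_{4r+1}(A)\le7$. Let $\mathcal V$ be a subspace of dimension at most $r$, and let $0<\eta\le1$. Then there is a subspace $\mathcal K$ with*
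$$\dim\mathcal K\le\frac r{2\pi^2}\log^2\frac C\eta$$
*such that, whenever $\mu\ge\eta$ and $(A+\mu)x\in\mathcal V$, some $\tilde x\in\mathcal K$ satisfies*
$$\|(A+\mu)(x-\tilde x)\|^2\le\tfrac13\eta\mu\|x\|^2. \tag{5}$$

*Proof.* For $s>0$ and $|\alpha|\le s$, expanding the squares gives $\|(A+\alpha)w\|\le\|(A+s)w\|$ for all $w$. Thus
$$\|(A+\alpha)(A+s)^{-1}\|_2\le1. \tag{6}$$

*The range $\eta\le\mu\le14$.* Take $\theta$ from (2) with $d=\lceil\log^2(3C_0/\eta)/(2\pi^2)\rceil$, so that $\mu\theta(\mu)^2\le\eta/3$. Put $d'=\lceil\log_2(14/\eta)\rceil$ and
$$q(\xi)=\prod_{j=1}^d(\xi+\tau_j)\prod_{j=1}^{d'}(\xi+2^j\eta),\qquad\mathcal K_1=\sum_{0\le j<d+d'}A^jq(A)^{-1}\mathcal V.$$
Given $\mu$, choose $s=2^j\eta$ with $1\le j\le d'$ and $\mu\le s\le2\mu$. Define
$$\varphi(\xi)=\frac1{\xi+\mu}\Big[1-\frac{(s-\mu)\theta(\mu)\theta(\xi)}{\xi+s}\Big].$$
If $(s-\mu)\theta(\mu)\ne0$, the bracket vanishes at $\xi=-\mu$, because $\theta(\mu)\theta(-\mu)=1$. Otherwise the bracket equals 1 and $q(-\mu)=0$. In both cases $q\varphi$ is a polynomial of degree less than $d+d'$.

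Hence $\tilde x:=\varphi(A)(A+\mu)x$ lies in $\mathcal K_1$, and
$$(A+\mu)(x-\tilde x)=(s-\mu)\theta(\mu)\,\theta(A)(A+\mu)(A+s)^{-1}x.$$
By (6), its squared norm is at most $\mu^2\theta(\mu)^2\|x\|^2$. This gives (5).

*The range $\mu>14$.* Choose a projector $\Pi$ of corank at most $4r$ with $\|A\Pi\|_2\le7$. Put $A_0=\Pi A\Pi$ and $\mathcal W=\mathcal V+\operatorname{range}(A-A_0)$. Then $\dim\mathcal W\le9r$ and $(A_0+\mu)x\in\mathcal W$.

Let $\ell=\lceil\log_4(100/\eta)\rceil$, $\mathcal K_2=\sum_{0\le j<\ell}A_0^j\mathcal W$ and $e=(-A_0/\mu)^\ell x$. Then
$$\tilde x:=x-e=\frac1\mu\sum_{0\le j<\ell}(-A_0/\mu)^j(A_0+\mu)x\in\mathcal K_2.$$
Since $e=\Pi e$,
$$\|(A+\mu)e\|\le(7+\mu)(7/\mu)^\ell\|x\|\le21\cdot2^{-\ell}\|x\|.$$
The square is at most $4.41\,\eta\|x\|^2$, which gives (5).

Take $\mathcal K=\mathcal K_1+\mathcal K_2$. With $\lambda=\log(1/\eta)\ge0$, its dimension is at most
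$$r(d+d'+9\ell)=\frac r{2\pi^2}\big(\lambda^2+O(\lambda+1)\big)\le\frac r{2\pi^2}(\lambda+\log C)^2$$
for a large enough absolute $C$. □

The third lemma supplies the extremal models. It uses Cauchy matrices, whose singular values are known to be governed by rational approximation [14]. The nodes are exponentially clustered, in the manner of Newman [15] and Ganelius [9].

**Lemma 3** *For every $N\ge1$ there are $N\times N$ matrices $Q,\Lambda\succ0$ such that $Q\Lambda+\Lambda Q+\Lambda^2$ is positive semidefinite of rank one and*
$$\operatorname{tr}\Lambda\cdot\operatorname{tr}(\Lambda^{-1}Q\Lambda^{-1})\le C_1Ne^{\pi\sqrt{2N}},$$
*where $C_1$ is absolute.*

*Proof.* All implied constants are absolute.

*Nodes.* Put $a=\pi\sqrt{2N}$ and $\nu(x)=\max(a-|x|,0)/(2\pi^2)$, so that $\int\nu=N$. Divide $[-a,a]$ into intervals $I_1,\dots,I_N$ of unit $\nu$-mass. Let $\ell_i$ be the length of $I_i$, and let $x_i=\int_{I_i}x\nu(x)\,dx$. On $I_i$ we have $2\pi^2\nu(x)\ge\operatorname{dist}(x,\partial I_i)$. Therefore $\ell_i^2\le8\pi^2$, and so $\ell_i<9$.

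Put $q_i=e^{x_i}$, $Q=\operatorname{diag}(q_i)$ and
$$G_{ij}=\frac{2\sqrt{q_iq_j}}{q_i+q_j}=\operatorname{sech}\frac{x_i-x_j}2,\qquad d_i=\prod_{j\ne i}\tanh\frac{|x_i-x_j|}2.$$
The matrix $G$ is positive definite, and the inversion formula for Cauchy matrices gives $|(G^{-1})_{ij}|=G_{ij}/(d_id_j)$. For $x\in I_j$ we have $G_{ij}\le2e^{9/2}e^{-|x_i-x|/2}$. Integrating gives
$$\sum_jG_{ij}\ell_j\le M:=8e^{9/2}. \tag{7}$$

*Separation.* The function $g(x)=\log\coth(|x|/2)$ is convex on each side of 0. It satisfies $g(x)\ge\log(2/|x|)$, $\int g=\pi^2/2$ and $\int|x|g(x)\,dx<\infty$. Apply Jensen's inequality on each $I_j$ with $j\ne i$, and then use the Lipschitz continuity of $\nu$:
$$\log\frac1{d_i}\le\int g(x_i-x)\nu(x)\,dx-\log\frac2{\ell_i}\le\frac{\pi^2}2\nu(x_i)+\log\ell_i+O(1).$$
Thus
$$d_i^{-2}=O\big(\ell_i^2e^{(a-|x_i|)/2}\big). \tag{8}$$

*Construction.* Put
$$w_i=\frac{\ell_i\min(1,q_i^{-1})}M,\qquad y_i=\frac{\sqrt{2/w_i}}{d_i},\qquad H_{ij}=\frac{y_iy_j}{q_i+q_j}.$$
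The inverse of $Q^{1/2}HQ^{1/2}=\frac12\operatorname{diag}(y)\,G\operatorname{diag}(y)$ has entries of modulus $\sqrt{w_iw_j}\,G_{ij}$. It is similar to a matrix with entries of modulus $G_{ij}w_j$, whose absolute row sums are at most 1 by (7). Hence $H\succeq Q^{-1}$, and
$$Y:=H-\tfrac12Q^{-1}\succeq\tfrac12H\succ0.$$
Let $\Lambda=Y^{-1}$. From $QY+YQ+I=yy^t$ we get $Q\Lambda+\Lambda Q+\Lambda^2=(\Lambda y)(\Lambda y)^t$.

*Traces.* First,
$$\operatorname{tr}\Lambda\le2\operatorname{tr}H^{-1}=2\sum_iq_iw_i=O(a).$$
Next, $0<Y_{ij}\le H_{ij}$ for all $i,j$. By (8),
$$\frac{y_i^2}{\sqrt{q_i}}=\frac{2Me^{|x_i|/2}}{\ell_id_i^2}=O(\ell_ie^{a/2}).$$
Symmetrizing in $i,j$ and using (7), we obtain
$$\operatorname{tr}(YQY)\le\sum_{i,j}q_iH_{ij}^2=\frac14\sum_{i,j}G_{ij}\frac{y_i^2}{\sqrt{q_i}}\frac{y_j^2}{\sqrt{q_j}}=O(ae^a).$$
The product of the two traces is $O(a^2e^a)$, as claimed. □

### B. The main theorem

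**Theorem 1** *(Sharp price of rank reduction) There are absolute constants $c,C>0$ such that the following holds for all integers $1\le r\le\rho$, with*
$$\varepsilon:=\exp\big(-\pi\sqrt{2\rho/r}\big),\qquad\kappa:=\min\{\sqrt2,\ 1+C\varepsilon\}.$$

*(a) Let $L$ and $K$ be arbitrary, let $\delta\ge\sigma_{r+1}(K)$, and let $b(\Phi)\le\delta$. There is a contraction $T\in\mathbb R^{p\times p}$, constructed without reference to $Q$, such that*
$$\operatorname{rank}T\le\rho,\qquad b(T\Phi)\le\kappa\delta.$$
*For every $Q$, each ordered eigenvalue of the covariance of $T\Phi y$ is at most the corresponding eigenvalue for $\Phi y$.*

*(b) Consequently, every model and target admit an estimator $\widehat\Phi$ with*
$$\operatorname{rank}\widehat\Phi\le\rho,\qquad b(\widehat\Phi)\le\kappa\delta_r,\qquad V(\widehat\Phi)\le v(\delta_r)\le\min_{\Phi\in\mathcal S_2}V(\Phi).$$

*(c) There is a model with $L=I$, $Q\succ0$, $K$ invertible and $\delta_r=1$, in which every $\Phi$ with $\operatorname{rank}\Phi\le\rho$ and $V(\Phi)\le v(\delta_r)$ satisfies*
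$$b(\Phi)\ge(1+c\varepsilon)\delta_r.$$

*Proof of (a).* The covariance statement holds for any contraction, since $\sigma_i(T\Phi Q^{1/2})\le\sigma_i(\Phi Q^{1/2})$. If $\delta=0$, take the projector onto the range of $K$. Otherwise scale so that $\delta=1$, and put $X=\Phi L$.

Split $KK^t-I=BB^t-D$ into its positive and negative parts, with $B\in\mathbb R^{p\times r}$ and $D\succeq0$. Let $P_0$ be the projector onto the range of $B$. Then
$$\|(I-P_0)K\|_2\le1,\qquad\|(I-P_0)X\|_2\le2. \tag{9}$$
The two terms of $K-P_0X=(I-P_0)K+P_0(K-X)$ are contractions with orthogonal ranges. Thus $T=P_0$ gives bias at most $\sqrt2$.

Let $C$ be the constant of Lemma 2, and put $\eta=C\varepsilon$. It remains to attain bias $1+\eta$ when $\eta\le1$.

*Step 1: the subspace.* Define
$$A=\begin{bmatrix}D+\eta&KX^t\\-XK^t&XX^t\end{bmatrix}=\begin{bmatrix}BB^t+1+\eta&0\\0&0\end{bmatrix}+\begin{bmatrix}K\\X\end{bmatrix}\begin{bmatrix}-K^t&X^t\end{bmatrix}.$$
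The first expression shows that $A+A^t\succeq0$. By the second expression and (9), the compression of $A$ by $(I-P_0)\oplus(I-P_0)$ has norm at most $2+5$. It differs from $A$ by a matrix of rank at most $4r$. Hence $\sigma_{4r+1}(A)\le7$.

Apply Lemma 2 with $\mathcal V=\{(Ba,0):a\in\mathbb R^r\}$. Our choice of $\eta$ gives $\dim\mathcal K\le\rho$. Let $P$ be the projector onto $\{z:(u,z)\in\mathcal K\text{ for some }u\}$, so that $\operatorname{rank}P\le\rho$. We shall verify (3) for $Y=PX$.

*Step 2: a saddle point with slack.* Fix $\mu\ge\eta$ and $a\in\mathbb R^r$, and put
$$\psi(u,z)=\|K^tu-X^tz\|^2+\mu\|z\|^2-(1+\eta+\mu)\|u\|^2-\|B^tu-a\|^2.$$
Its quadratic part in $u$ has matrix $-(D+\eta+\mu)\preceq-\mu I$. Its quadratic part in $z$ has matrix $XX^t+\mu\succeq\mu I$. Moreover,
$$\tfrac12(\nabla_u\psi,-\nabla_z\psi)=(Ba,0)-(A+\mu)(u,z). \tag{10}$$
Thus $x=(u_*,z_*):=(A+\mu)^{-1}(Ba,0)$ is a saddle point of $\psi$.

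Since $\|K-X\|_2\le1$, we have $\psi(u_*,u_*)\le-\eta\|u_*\|^2$. Strong convexity in $z$ then gives
$$\psi(x)\le-\eta\|u_*\|^2-\mu\|u_*-z_*\|^2\le-\tfrac13\eta\|x\|^2. \tag{11}$$
The last step uses $\|x\|^2\le3\|u_*\|^2+2\|u_*-z_*\|^2$.

*Step 3: moving into the subspace.* Take $\tilde x=(\tilde u,\tilde z)\in\mathcal K$ satisfying (5), and write $(w_1,w_2)=(A+\mu)(x-\tilde x)$. This vector is the value of (10) at $\tilde x$. Completing squares gives
$$\max_u\psi(u,\tilde z)\le\psi(\tilde x)+\frac{\|w_1\|^2}\mu,\qquad\psi(\tilde x)-\frac{\|w_2\|^2}\mu\le\psi(\tilde u,z_*)\le\psi(x).$$
Together with (5) and (11), these imply $\psi(u,\tilde z)\le0$ for all $u$.

Now let $u$ be given, and choose $a=B^tu$. We obtain $\tilde z=P\tilde z$ with
$$\|K^tu-(PX)^t\tilde z\|^2+\mu\|\tilde z\|^2\le(1+\eta+\mu)\|u\|^2.$$
For $0<\mu<\eta$, use the vector $\tilde z$ obtained at $\mu=\eta$. Then (3) holds for all $\mu>0$, with $\gamma^2=1+2\eta$.

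Lemma 1 gives a contraction $T_0$ with $\|K-T_0PX\|_2\le\sqrt{1+2\eta}\le1+\eta$. Take $T=T_0P$.

*Proof of (b).* Since $\delta_r\ge\sigma_{r+1}(K)$, part (a) applies to the solution of Problem 1 with $\delta=\delta_r$. Every member of $\mathcal S_2$ is feasible for that problem.

*Proof of (c).* Put $\tau=\rho/r$ and $N=\lceil\tau+\sqrt\tau\rceil\ge2$. Let $Q$ and $\Lambda$ be $r$-fold direct sums of the matrices in Lemma 3. Set
$$L=I_{rN},\qquad\Phi_*=\Lambda Q^{-1},\qquad K=I+\Phi_*.$$
Then $K^tK-I=Q^{-1}(Q\Lambda+\Lambda Q+\Lambda^2)Q^{-1}$ is positive semidefinite of rank $r<rN$. Hence $K$ is invertible and $\delta_r=\sigma_{r+1}(K)=1$. Also $b(\Phi_*)=1$.

For any $\Phi=\Phi_*+\Delta$, the relation $\Phi_*Q=\Lambda$ cancels the terms linear in $\Delta$ in the following identity:
$$V(\Phi)+\operatorname{tr}\big((K-\Phi)\Lambda(K-\Phi)^t\big)=V(\Phi_*)+\operatorname{tr}\Lambda+\operatorname{tr}\big(\Delta(Q+\Lambda)\Delta^t\big).$$
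The second term on the left is at most $b(\Phi)^2\operatorname{tr}\Lambda$. In particular, $v(1)=V(\Phi_*)$.

Suppose that $V(\Phi)\le V(\Phi_*)$ and $\operatorname{rank}\Phi\le\rho$. The identity, the Eckart-Young theorem and the Cauchy-Schwarz inequality give
$$(b(\Phi)^2-1)\operatorname{tr}\Lambda\ge\|\Delta Q^{1/2}\|_F^2\ge\sum_{j>\rho}\sigma_j(\Lambda Q^{-1/2})^2\ge\frac{(rN-\rho)^2}{\operatorname{tr}(\Lambda^{-1}Q\Lambda^{-1})}.$$
Each trace is $r$ times its counterpart in Lemma 3. Also $(N-\tau)^2\ge\tau$ and $N\le(\sqrt\tau+1)^2\le4\tau$. Therefore
$$b(\Phi)^2-1\ge\frac{(N-\tau)^2}{C_1N}e^{-\pi\sqrt{2N}}\ge\frac{e^{-\pi\sqrt2}}{4C_1}\,\varepsilon.$$
Since $\varepsilon\le1$, this proves (c). □

**Remark 2**

(a) The proof is constructive. One solves Problem 1, builds $\mathcal K$ by linear algebra, and finds $T_0$ by a second semidefinite program. The constant $C$ that the proof yields is large, and we have not optimized it.

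(b) If $K=K_0$, the Type 1 estimator of Proposition 1 belongs to $\mathcal S_2$. The variance of $\widehat\Phi$ is then never larger than that of Type 1. By Remark 1(b), it can be smaller by an arbitrary factor.

(c) The theorem also controls the worst-case mean square error (1). Minimize the convex function $V(\Phi)+\max\{b(\Phi),\sigma_{r+1}(K)\}^2$, which agrees with (1) on estimators of rank at most $r$. Applying Theorem 1(a) to the minimizer gives an estimator of rank at most $\rho$. Its risk is at most $\kappa^2$ times the minimax risk among linear estimators of rank at most $r$.

(d) The lower bound concerns the benchmark $v(\delta_r)$. The weaker benchmark $\min_{\mathcal S_2}V$ is attained at rank $r$ by definition. There the obstacle is computational, as we show next. □

### C. Hardness of the exact problem

**Theorem 2** *Given rational $K$, $Q\succ0$ and $v$, and an integer $r$, it is NP-hard to decide whether Problem 2 with $L=I$ has value at most $v$.*

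*Proof.* We reduce from the independent set problem [16]. Let $J$ be the adjacency matrix of a graph on $N$ vertices, and let $1\le k\le N$. We may assume that $N$ exceeds a fixed constant. Put $\zeta=2^{-N}$, and let $O^*$ hide factors polynomial in $N$.

*Step 1: an auxiliary problem.* Define
$$\Gamma=I+\frac J{2N},\qquad D=\frac{\operatorname{diag}(1,\dots,N)}{2N},\qquad S=D\Gamma^{-1/2},\qquad U=\Gamma^{-1/2}D^{-1},$$
$$M=S^{-1}(I+D^{-1}\Gamma D)U^{-1},\qquad v_0=\|I+D^{-1}\Gamma D\|_F^2-3k.$$
The quantities $S^{\pm1},U^{\pm1},M,v_0$ are all $O^*(1)$, and $SS^t\preceq I/2$.

Let $\mathcal F$ be the set of $N\times N$ contractions of rank at most $k$. For $Z\in\mathcal F$, take rank-$k$ projectors $P,P'$ whose ranges contain those of $Z$ and $SZU$, respectively. We have $\operatorname{tr}((D^{-1}\Gamma D)^tSZU)=\operatorname{tr}Z$ and $\|Z\|_F^2\le k$. Hence
$$\begin{aligned}f(Z):=\|S(M-Z)U\|_F^2-v_0&=\|SZU-P'\|_F^2+2(k-\operatorname{tr}Z)\\&\ge\|SZU-P'\|_F^2+\|Z-P\|_F^2.\end{aligned}$$
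If $\Pi$ is the coordinate projector of an independent $k$-set, then $Z=\Gamma^{1/2}\Pi\Gamma^{1/2}$ is a projector and $SZU=\Pi$. Thus $f(Z)=0$.

Conversely, suppose that $f(Z)=O^*(\zeta)$, and write $\approx$ for equality up to $O^*(\zeta^{1/2})$. Then $P'\approx DHD^{-1}$, where $H=\Gamma^{-1/2}P\Gamma^{-1/2}$. Both $P'$ and $H$ are symmetric, so $(i/j-j/i)H_{ij}\approx0$. It follows that $H$ is approximately diagonal and $H\approx P'$.

Since $P'$ is a projector of trace $k$, we get $H\approx\Pi$ for the coordinate projector of some $k$-set. If that set contains $e$ edges, then
$$k=\|P\|_F^2\approx\operatorname{tr}(\Pi\Gamma\Pi\Gamma)=k+\frac e{2N^2}.$$
Hence $e=0$, and the set is independent.

*Step 2: the model.* Put $R=(I-SS^t)^{1/2}$, $r=N+k$ and
$$K=\begin{bmatrix}SM&\zeta^{-1}SM&R&0\\\zeta I&I&0&I\end{bmatrix},\qquad Q=UU^t\oplus\zeta^4I\oplus\zeta^{-8}I\oplus\zeta^{-8}I.$$
For $Z\in\mathcal F$, the estimator
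$$\Phi_Z=\begin{bmatrix}S(M-Z)&\zeta^{-1}SM&0&0\\\zeta I&I&0&0\end{bmatrix}$$
has rank $N+\operatorname{rank}Z\le r$, bias at most 1, and variance $v_0+f(Z)+O^*(\zeta^2)$.

Conversely, suppose that
$$\operatorname{rank}\Phi\le r,\qquad\|K-\Phi\|_2\le1+\zeta^4,\qquad V(\Phi)\le v_0+\zeta. \tag{12}$$
The variance bound forces the last two block columns of $\Phi$ to be $O^*(\zeta^4)$. Put $E=K-\Phi$. The diagonal blocks of $EE^t\preceq(1+\zeta^4)^2I$ give
$$\|S^{-1}E_{11}\|_2\le1+O^*(\zeta^4),\qquad E_{21},E_{22}=O^*(\zeta^2).$$
Thus $\Phi_{22}$ is invertible. Its Schur complement
$$\Phi_{11}-\Phi_{12}\Phi_{22}^{-1}\Phi_{21}=-E_{11}+O^*(\zeta)$$
has rank at most $k$. Multiply it by $-S^{-1}$ and, if necessary, rescale it to a contraction. This gives $Z\in\mathcal F$ with $E_{11}=SZ+O^*(\zeta)$. Then
$$v_0+\zeta\ge\|\Phi_{11}U\|_F^2=v_0+f(Z)+O^*(\zeta).$$
By Step 1, (12) implies that an independent $k$-set exists.

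*Step 3: rational data and the exact bias level.* Compute rational $K'$ and $Q'$ with
$$\|K'-(1-\zeta^6)K\|_2\le\zeta^6,\qquad Q\preceq Q'\preceq(1+\zeta^2)Q.$$
This takes polynomial time, since square roots are needed only for matrices with spectrum in $[1/2,3/2]$.

If $f(Z)=0$, then in the model $(K',Q')$ the estimator $(1-\zeta^6)\Phi_Z$ has rank at most $r$, bias at most 1, and variance at most $v:=v_0+\zeta$. Conversely, any estimator with these three properties satisfies (12), because $\|K\|_2=O^*(\zeta^{-1})$. Such an estimator therefore exists exactly when the graph has an independent $k$-set.

For every graph, the choice $Z=0$ shows that $\sigma_{r+1}(K')\le1$. Replace $(K',Q')$ by $(K'\oplus I_{r+1},\,Q'\oplus I_{r+1})$. Now $\delta_r=1$ exactly. The least variance subject to rank at most $r$ and bias at most 1 is unchanged: pad an estimator with zeros in one direction, and take its leading block in the other. Hence Problem 2 has value at most $v$ if and only if the graph has an independent $k$-set. □

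**Remark 3** For general targets and $L$ of full column rank, Proposition 1 and Theorem 2 together cover all Schatten norms. The double layered problem has an algebraic solution for every finite order, and it is NP-hard for the spectral norm. □

## 4. CONCLUSION

We extended minimum-variance pseudo-unbiased low-rank estimation to worst-case bias and arbitrary linear targets. The exact problem is NP-hard. Nevertheless, the least variance available to any linear estimator at the optimal rank-$r$ bias can be attained at any rank $\rho\ge r$, with a relative excess bias of order $e^{-\pi\sqrt{2\rho/r}}$. This order is independent of the size and conditioning of the model, and it is sharp in the worst case.
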